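# Stable States of the Temporary-Fork Mining Game Have at Most Two Pools: An Evolutionary Game Analysis for Any Number of Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporary forks favor large mining pools in proof-of-work blockchains. Chen, Chen, Yu, Wu and Wu modeled the resulting migration of miners as an evolutionary game with a common propagation delay and a common unit cost. For more than two pools with unequal hash rate specifications, they solved the game only when forks cause no loss. We solve it for any number of pools, any specifications, any positive delay and any uncle reward below the full block reward. Evolutionary, neutral, Lyapunov and asymptotic stability coincide, and we list the stable states explicitly: each has one or two active pools. Every replicator trajectory converges, and from almost every initial state at most two pools survive. These results also hold for the more recent first-order reward formula of Sakurai and Shudo. In the game of Chen et al. with $M$ pools, the largest possible number of stable states is exactly $\lfloor (M+1)^2/4\rfloor$. Finally, neutrally stable states still have at most two pools when the Taylor approximation behind that game is removed.

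## 1 Introduction

The security of a proof-of-work blockchain requires that no party control most of the hash rate. Temporary forks work against this requirement. A pool never races against its own block, and a large pool wins more of the races that it enters. Miners therefore have a reason to move to large pools.

Chen et al. [1] quantified this advantage and asked where the migration ends. In their game, $M$ pools require hash rates $\omega_1,\dots,\omega_M$ from each member, blocks propagate with delay $\tau$, and a stale block earns a fraction $\theta$ of the block reward. They obtained stable states in three cases: equal specifications [1, Thm. 2], two pools [1, Thms. 3 and 4], and $M$ pools with $\tau=0$ or $\theta=1$ [1, Thm. 5]. The last is their only theorem on many unequal pools, and its hypothesis removes the fork term from the payoff. They studied the remaining case by simulation. Sakurai and Shudo [2] later gave a more accurate reward formula, but kept the hash rate distribution fixed. To our knowledge, the evolution of three or more unequal pools has not been determined under either formula.

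We determine it under both. The outcome is very different from the lossless case. There, at moderate block rewards and for $M\ge3$, all pools coexist in a continuum of neutrally stable states. An arbitrarily small fork loss leaves only finitely many stable states, each a monopoly or a duopoly.

Our contributions, all for a positive fork loss, are as follows.

- We show that the payoff vector is a positive multiple of a gradient and that every trajectory converges (Theorem 1).
- We give necessary and sufficient conditions for stability, including all borderline cases (Theorem 2, the main result). We then show that almost every trajectory ends with at most two pools (Theorem 3).
- We find the exact maximum number of stable states in the game of [1] (Theorem 4). At moderate block rewards, we bound how quickly a pool can disappear (Theorem 5).
- We extend the two-pool bound for neutrally stable states to the fork probabilities of [1] before their Taylor approximation (Theorem 6).

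Table 1 collects the notation. Section 2 describes the rewards and Section 3 analyzes the game. Section 4 discusses related work and Section 5 concludes. The proofs are in the appendices.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $N$, $M$ | Numbers of miners and pools |
| $R$, $\theta R$ | Block reward and uncle reward |
| $\lambda$, $\tau$ | Block rate and propagation delay |
| $p$ | Cost of one unit of hash rate |
| $\omega_i$ | Hash rate specification of pool $i$ |
| $r_i$, $x_i$ | Population share and hash rate share of pool $i$ |
| $W=\sum_i\omega_ir_i$ | Mean hash rate of a miner |
| $S=\sum_i x_i^2$ | Concentration index |
| $\rho=R/(pN)$ | Break-even value of $W$ without forks |
| $\kappa$, $\nu$ | Parameters of the reward formula (3) |

## 2 Temporary Fork Model

### 2.1 Stale Block Probability

In the model of [1], a block of pool $i$ becomes stale with probability

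$$
P_i^{\rm uncle}=\frac{1-e^{-\lambda\tau}}2\sum_{j\ne i}x_j\bigl(1-\phi(x_i-x_j)\bigr), \tag{1}
$$

where

$$
\phi(z)=\frac{1+z}2e^{-\lambda\tau(1-z)/2}-\frac{1-z}2e^{-\lambda\tau(1+z)/2}. \tag{2}
$$

The expected reward of the pool is $Y_i=Rx_i\bigl(1-(1-\theta)P_i^{\rm uncle}\bigr)$. The game of [1], and all the theorems there, use the approximation $\phi(z)\approx z$. We return to (2) in Theorem 6.

### 2.2 Mining Reward

We treat the family of rewards

$$
Y_i=Rx_i\Bigl[1+\kappa(x_i-S)-\frac{\nu\kappa}{2}(1-S)\Bigr],\qquad \kappa>0,\quad 0\le\nu\le1. \tag{3}
$$

It contains both formulas mentioned in the introduction.

- Since $\sum_{j\ne i}x_j(1-x_i+x_j)=1-2x_i+S$, the reward of Chen et al. [1, Thm. 1] is (3) with $\nu=1$ and $\kappa=(1-\theta)(1-e^{-\lambda\tau})$. Here $0<\kappa<1$ whenever $\tau>0$ and $0\le\theta<1$.
- The first-order reward share of Sakurai and Shudo [2, Eq. (14)], multiplied by $R$, is (3) with $\nu=0$ and $\kappa=2(1-e^{-\lambda\tau})$.

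## 3 Evolutionary Game and Equilibrium Analysis

### 3.1 Evolutionary Game Model

Let $M\ge2$, let $R,N,p>0$, and order the pools so that $\omega_1\ge\dots\ge\omega_M>0$. A population state is a point $\mathbf r$ of the probability simplex $\Delta\subset\mathbb R^M$, whose vertices are $\mathbf e_1,\dots,\mathbf e_M$. The hash rate shares are $x_i=\omega_ir_i/W$. Pool $i$ is *active* if $r_i>0$.

A member of pool $i$ earns $y_i=Y_i/(Nr_i)-p\omega_i$, extended by continuity to $r_i=0$. By (3),

$$
y_i=\frac{R}{NW}F_i,\qquad F_i=\omega_i(\kappa x_i+g),\qquad g=1-\frac W\rho-\kappa S-\frac{\nu\kappa}2(1-S). \tag{4}
$$

The population follows the replicator dynamics

$$
\dot r_i=r_i\,(y_i-\mathbf r\cdot\mathbf y). \tag{5}
$$

A state $\mathbf r^*$ is an *evolutionarily stable state* (ESS) if, for each $\mathbf r'\in\Delta\setminus\{\mathbf r^*\}$, there is $\bar\epsilon>0$ such that

$$
(\mathbf r^*-\mathbf r')\cdot\mathbf y\bigl((1-\epsilon)\mathbf r^*+\epsilon\mathbf r'\bigr)>0\qquad(0<\epsilon<\bar\epsilon).
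$$

With $\ge$ in place of $>$, this defines a *neutrally stable state* (NSS). Our proofs show that nothing changes if $\bar\epsilon$ must be independent of $\mathbf r'$.

Theorems 1–5 concern the payoff (4), with $\kappa>0$ and $0\le\nu\le1$.

### 3.2 Equilibrium Analysis

The analysis rests on the function

$$
\Phi(\mathbf r)=\int_1^{W}s^{\nu-1}\Bigl(1-\frac s\rho\Bigr)ds-\frac\kappa2W^\nu(1-S). \tag{6}
$$

**Theorem 1.** *The payoff vector satisfies $\mathbf y=\frac{R}{NW^\nu}\nabla\Phi$. The dynamics (5) have finitely many rest points, $\Phi$ is nondecreasing along trajectories, and every trajectory converges to a rest point.*

Appendix A contains the proof. For fixed $W$, the function $\Phi$ is strictly convex. Among three active pools, miners can always be moved in two opposite directions without changing $W$, and one of these moves raises $\Phi$. This explains why at most two pools are stable.

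To say which ones, define for $\omega_i>\omega_j$ and $w>0$

$$
\psi_{ij}(w)=1-\frac w\rho+\frac{\kappa\,\omega_i\omega_j}{(\omega_i-\omega_j)^2}\Bigl[\nu+(1-\nu)\frac{\omega_i+\omega_j}{w}-(2-\nu)\frac{\omega_i\omega_j}{w^2}\Bigr]. \tag{7}
$$

**Theorem 2.** *For a state $\mathbf r\in\Delta$, the following are equivalent: it is an ESS; it is an NSS; it is a Lyapunov stable rest point of (5); it is an asymptotically stable rest point of (5). Such states exist, and they are exactly the following.*

*(1) **Monopolies.** The states $\mathbf e_i$ for which*

$$
A_{ik}:=\kappa\omega_k+(\omega_i-\omega_k)\Bigl(1-\frac{\omega_i}\rho\Bigr)\ge0\qquad\text{for }k=1\text{ and }k=M. \tag{8}
$$

*If $A_{i1}=0$, we also require $\psi_{1i}'(\omega_i)\le0$. If $A_{iM}=0$, we also require $\psi_{iM}'(\omega_i)<0$.*

*(2) **Duopolies.** The states with exactly two active pools $i,j$ for which $\omega_i>\omega_j$, $\psi_{ij}(W)=0$, $\psi_{ij}'(W)<0$, and*

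$$
B_k:=(\omega_k-\omega_j)\,\omega_i^2r_i+(\omega_i-\omega_k)\,\omega_j^2r_j>0\qquad\text{for }k=1\text{ and }k=M. \tag{9}
$$

*Each pair of pools supports at most one stable duopoly.*

Appendix B contains the proof. In a duopoly, $r_i=(W-\omega_j)/(\omega_i-\omega_j)$. All stable states can therefore be listed by solving one cubic equation per pair. Only the highest and the lowest specification need to be tested as invaders.

For equal specifications, (8) holds strictly for every $i$, which gives [1, Thm. 2]. For $M=2$, the strict form of (8) gives the two monopoly conditions of [1, Thm. 3].

**Insight 1.** *Under a positive fork loss, diversity of hash rate specifications can keep a second pool stable, but never a third.*

We next turn from local stability to the global outcome. As in [1], we measure concentration by the Gini coefficient $G=\frac1{2M}\sum_{i,j}|x_i-x_j|$.

**Theorem 3.** *(1) For Lebesgue-almost every initial state in $\Delta$, the limit of the trajectory has at most two active pools. In this limit, some pool holds at least half of the hash rate, and $G\ge1-2/M$.*

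*(2) Fix $\boldsymbol\omega$, $\kappa$ and $\nu$. For all but finitely many $\rho$, almost every trajectory converges to an ESS in which one pool holds strictly more than half of the hash rate.*

Appendix C contains the proof. The identity of the surviving pools can depend on the initial state, and the number of possibilities can be quadratic in $M$.

**Theorem 4.** *Consider the game of Chen et al., that is, $\nu=1$ and $0<\kappa<1$.*

*(1) Every stable duopoly satisfies $\omega_j<\rho<\omega_i$.*

*(2) There are at most $\lfloor(M+1)^2/4\rfloor$ ESSs. For every $M\ge2$ and every $\kappa\in(0,1)$, this number is attained for some $\rho$ and some pairwise distinct specifications.*

Appendix D contains the proof.

In the game of [1], raising the uncle reward lowers $\kappa$. This can change which monopolies and duopolies are stable, but Theorem 3 applies for every $\theta<1$. The next result describes the effect of $\kappa$ on the time scale.

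**Theorem 5.** *Let $\omega_M<\rho<\omega_1$, and let all pools be active at time $0$.*

*(1) Fix $\mathbf u\in\Delta$ with positive entries and $W(\mathbf u)=\rho$. If $r_k(t)\le\epsilon$ at a time $t\ge0$, then*

$$
t\ \ge\ \frac{N\omega_M}{\kappa R\rho}\Bigl(u_k\log\frac1\epsilon-\sum_lu_l\log\frac1{r_l(0)}\Bigr).
$$

*(2) If the trajectory converges to a stable duopoly of pools $i,j$, then for every $k\notin\{i,j\}$,*

$$
\lim_{t\to\infty}\frac{\log r_k(t)}t=-\frac{\kappa RB_k}{N(\omega_i-\omega_j)W^2}<0,
$$

*where $W$ and the expression $B_k$ in (9) are evaluated at the limit.*

Appendix E contains the proof.

**Insight 2.** *At moderate block rewards, a large partial uncle reward delays the disappearance of pools by a time at least of order $1/(1-\theta)$. For almost every initial state, it does not prevent concentration in one or two pools.*

Finally, the two-pool bound for stable states is not an artifact of the Taylor approximation.

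**Theorem 6.** *Let $\lambda\tau>0$ and $0\le\theta<1$, and compute the payoffs from (1) and (2) without approximation. Then every NSS, and hence every ESS, has at most two active pools.*

Appendix F contains the proof, which uses no potential. We do not claim convergence of the dynamics for this version of the payoff.

### 3.3 Numerical Examples

Both examples have $\nu=1$ and can be checked by hand.

**Two pools.** Let $\boldsymbol\omega=(2,1)$, $\kappa=1/4$ and $\rho=3/2$. At $w=1,\,3/2,\,2$, the function $\psi_{12}$ takes the values $-1/6,\,1/18,\,-1/12$. So there is a stable duopoly with $3/2<W<2$. The monopoly $\mathbf e_2$ is also stable, because $A_{21}=1/6$. For these parameters, [1, Thm. 3] lists only the monopoly.

**Four pools.** The four-pool experiment of [1] has $\boldsymbol\omega=(40,30,20,10)$, $\rho=20$ and $\lambda\tau=0.1$. Thus $0<\kappa<0.1$ for every $\theta\in[0,1)$.

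Here $A_{14}=10\kappa-30$, $A_{24}=10\kappa-10$ and $A_{41}=40\kappa-15$ are negative, while $A_{3k}=\kappa\omega_k>0$. So $\mathbf e_3$ is the only stable monopoly. By Theorem 4, only two pairs remain to be checked.

- For the pair $(1,4)$, we have $\psi_{14}(20)=0$ and $\psi_{14}'(20)=2\kappa/45-1/20<0$. This gives $r_1=1/3$ and $x_1=2/3$.
- For the pair $(2,4)$, we have $\psi_{24}(20)=3\kappa/16>0$ and $\psi_{24}(30)=(\kappa-1)/2<0$. This gives $r_2>1/2$ and $x_2>3/4$.

Both states satisfy (9). Hence there are exactly three ESSs, and each gives one pool at least two thirds of the hash rate. This includes the value $\theta=7/8$, for which the simulation in [1] is reported to leave no pool dominant.

## 4 Related Work

**Forks and Mining Rewards.** The fork model and the game are due to Chen et al. [1]. Sakurai and Shudo [2] also account for the effect of forks on which miner starts the next round. They find that the profit rate is, to first order, proportional to $x_i-S$. Barucca, Campajola and Xu [3] relate the fork rate to $1-S$. These two papers take the hash rate distribution as an input, whereas we let it evolve.

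**Pool Selection and Centralization.** Liu et al. [4] introduced the replicator model of pool selection with hash rate specifications and analyzed two pools. In their model, the probability of losing a block depends on the size of the block and not on the size of the pool. Arnosti and Weinberg [5] derive concentration from cost asymmetries and economies of scale in an investment game. Kwon et al. [6] prove an impossibility result for full decentralization. Neither paper treats the game considered here.

**Evolutionary Dynamics.** Our general tools are standard. Potential functions for population games are developed by Sandholm [7]. Local superiority, the relative entropy Lyapunov function and the Shahshahani inner product can be found in [8]. Panageas and Piliouras [9], among others, use the center-stable manifold theorem [10] to discard unstable rest points of replicator dynamics. Vickers and Cannings [11] studied which ESS supports can coexist in matrix games. What is new here is the potential (6), the resulting classification and count, and the treatment of the unapproximated payoff.

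## 5 Conclusion

We have determined the stable states of the temporary-fork mining game for any number of pools and any positive fork loss. They are monopolies and duopolies, and almost every trajectory ends with at most two pools. Lasting coexistence of more pools must therefore come from features outside this model, such as pool fees or unequal delays. It remains open whether all trajectories converge under the unapproximated probabilities (1) and (2).

## Appendix A: Proof of Theorem 1

Regard $W$, $S$ and $\Phi$ as smooth functions on $\{\mathbf r\in\mathbb R^M:W>0\}$. We have $\partial_iW=\omega_i$ and $\partial_iS=2\omega_i(x_i-S)/W$. Hence

$$
\partial_i\Phi=\omega_iW^{\nu-1}\Bigl[1-\frac W\rho-\frac{\nu\kappa}2(1-S)+\kappa(x_i-S)\Bigr]=W^{\nu-1}F_i.
$$

This proves the gradient formula. Along (5),

$$
\dot\Phi=\frac RNW^{\nu-2}\sum_ir_i(F_i-\mathbf r\cdot\mathbf F)^2\ge0,
$$

with equality only at rest points.

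Now fix a set $I$ of $n$ pools and consider the rest points whose active set is $I$. Put $a_k=1/\omega_k$. At such a point, $F_k$ has a common value $v$ on $I$. So $x_k=(va_k-g)/\kappa$ is an affine function of $a_k$ on $I$.

If the $a_k$ are all equal on $I$, this determines the state. Otherwise, let $\bar a$ be their mean on $I$ and write $w=W$. The identities $\sum x_k=1$ and $\sum a_kx_k=1/w$ force

$$
x_k=\frac1n+\Bigl(\frac1w-\bar a\Bigr)\frac{a_k-\bar a}{\sum_{l\in I}(a_l-\bar a)^2},\qquad r_k=wa_kx_k\qquad(k\in I).
$$

For $w>0$, these formulas define a smooth curve $\mathbf r(w)$ in the affine hull of the face spanned by $I$. On this curve, $W=w$ and $S=s_0+s_1/w+s_2/w^2$ for constants $s_0,s_1,s_2$. By (6), $w^{3-\nu}\frac{d}{dw}\Phi(\mathbf r(w))$ is a cubic polynomial with leading coefficient $-1/\rho$. It vanishes at each rest point under consideration, because the partial derivatives $\partial_k\Phi$, $k\in I$, are equal there. So $I$ supports at most three rest points.

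By LaSalle's invariance principle, the limit set of a trajectory in the compact set $\Delta$ consists of rest points. It is nonempty, connected and finite, so it is a single point. ∎

## Appendix B: Proof of Theorem 2

### B.1 Preliminary Computations

**Level directions.** Call $\boldsymbol\xi\ne0$ a *level direction* if $\sum\xi_k=\sum\omega_k\xi_k=0$. Along such a direction $W$ is constant, so

$$
\Phi(\mathbf r+s\boldsymbol\xi)=\Phi(\mathbf r)+sW^{\nu-1}\,\mathbf F\cdot\boldsymbol\xi+\frac{\kappa s^2}2W^{\nu-2}\sum_k\omega_k^2\xi_k^2. \tag{10}
$$

Any three pools support a level direction, and so do any two pools with equal specifications.

**Edges.** Let $\omega_i>\omega_j$. Parametrize the edge from $\mathbf e_j$ to $\mathbf e_i$ by $w=W\in[\omega_j,\omega_i]$. On this edge,

$$
1-S=2x_ix_j=\frac{2\omega_i\omega_j(w-\omega_j)(\omega_i-w)}{(\omega_i-\omega_j)^2w^2}.
$$

Substituting into (6) and differentiating gives

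$$
\frac{d\Phi}{dw}=w^{\nu-1}\psi_{ij}(w),\qquad\text{and hence}\qquad F_i-F_j=(\omega_i-\omega_j)\psi_{ij}(w). \tag{11}
$$

The cubic $w^2\psi_{ij}(w)$ has a negative leading coefficient and a negative constant term. It therefore has a negative root, and it is negative for small and for large positive $w$. This leaves two possibilities on $(0,\infty)$:

- $\psi_{ij}$ is negative except for at most one double zero;
- $\psi_{ij}$ has two simple zeros and is positive exactly between them.

Consequently, at any positive zero $w$:

$$
\begin{aligned}
\psi_{ij}>0\text{ just left of }w&\iff\psi_{ij}'(w)<0,\\
\psi_{ij}<0\text{ just right of }w&\iff\psi_{ij}'(w)\le0.
\end{aligned} \tag{12}
$$

At most one positive zero has a negative derivative. This proves the last sentence of the theorem.

**Inactive pools.** At $\mathbf e_i$ we have $g=1-\kappa-\omega_i/\rho$, so

$$
F_i-F_k=A_{ik}\qquad(k\ne i). \tag{13}
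$$

The expression $A_{ik}$ is affine in $\omega_k$ and positive at $\omega_k=\omega_i$. Thus (8) is equivalent to $A_{ik}\ge0$ for all $k$. When it holds, the pools with $A_{ik}=0$, if any, share one specification, which is $\omega_1$ or $\omega_M$.

Next, consider a state with active pools $i,j$, where $\omega_i>\omega_j$ and $F_i=F_j=v$. The affine function $\omega\mapsto v-\omega g$ equals $\kappa\omega_ix_i$ at $\omega_i$ and $\kappa\omega_jx_j$ at $\omega_j$. Linear interpolation gives

$$
F_i-F_k=v-\omega_kg=\frac{\kappa B_k}{(\omega_i-\omega_j)W}\qquad(k\ne i,j). \tag{14}
$$

The expression $B_k$ is affine in $\omega_k$ and positive for $k=i,j$. Thus (9) is equivalent to $F_k<F_i$ for all inactive $k$.

### B.2 Necessity

Call $\mathbf r$ a *radial maximum* if, for each $\mathbf r'\in\Delta$, we have $\Phi((1-\epsilon)\mathbf r+\epsilon\mathbf r')\le\Phi(\mathbf r)$ for all small $\epsilon>0$.

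An NSS is a radial maximum. Indeed, by Theorem 1 its defining inequality says that $\Phi$ is initially nonincreasing along each segment.

A Lyapunov stable rest point $\mathbf r$ is also a radial maximum. Take a closed ball around $\mathbf r$ that contains no other rest point. A trajectory starting close enough to $\mathbf r$ stays in this ball, so by Theorem 1 it converges to $\mathbf r$. Its initial value of $\Phi$ is therefore at most $\Phi(\mathbf r)$.

We show that every radial maximum $\mathbf r$ is on the list. By (10), a level direction that points into $\Delta$ must satisfy $\mathbf F\cdot\boldsymbol\xi<0$. Hence $\boldsymbol\xi$ and $-\boldsymbol\xi$ cannot both point into $\Delta$. So $\mathbf r$ has either one active pool, or two with different specifications.

Suppose the active pools are $i,j$, with $\omega_i>\omega_j$. Maximality along the edge, together with (11) and (12), gives $\psi_{ij}(W)=0$ and $\psi'_{ij}(W)<0$. For each inactive $k$ there is a level direction supported on $\{i,j,k\}$ with $\xi_k=1$. It points into $\Delta$, so $F_k-F_i=\mathbf F\cdot\boldsymbol\xi<0$. This is (9).

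Suppose $\mathbf r=\mathbf e_i$. First-order maximality and (13) give (8). If $A_{i1}=0$, then $\omega_1>\omega_i$ and $\psi_{1i}(\omega_i)=0$, and maximality requires $\psi_{1i}<0$ just right of $\omega_i$. If $A_{iM}=0$, then $\omega_i>\omega_M$ and $\psi_{iM}(\omega_i)=0$, and maximality requires $\psi_{iM}>0$ just left of $\omega_i$. By (12), these are the stated derivative conditions.

A global maximizer of $\Phi$ on $\Delta$ is a radial maximum, so the list is nonempty.

### B.3 Sufficiency

Let $\mathbf r^*$ be on the list, and let pool $i$ be active in it. We prove that $\mathbf r^*$ is locally superior:

$$
D(\mathbf r):=(\mathbf r^*-\mathbf r)\cdot\mathbf F(\mathbf r)>0\quad\text{for all }\mathbf r\in\Delta\setminus\{\mathbf r^*\}\text{ near }\mathbf r^*. \tag{15}
$$

This makes $\mathbf r^*$ an ESS, with $\bar\epsilon$ independent of $\mathbf r'$. It also gives asymptotic stability, because the relative entropy $\sum_{k:r_k^*>0}r_k^*\log(r_k^*/r_k)$ has time derivative $-RD(\mathbf r)/(NW)$. Together with B.2, this proves all the equivalences.

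Let $I$ be the set of pools that maximize $F_k(\mathbf r^*)$. By B.1, it contains the active pools.

*Step 1: it suffices to prove (15) on the face spanned by $I$.* Given $\mathbf r$ near $\mathbf r^*$, put $z=\sum_{k\notin I}r_k$. Let $\hat{\mathbf r}$ be obtained by moving this mass to pool $i$. Then

$$
\begin{aligned}
D(\mathbf r)&=D(\hat{\mathbf r})+(\mathbf r^*-\hat{\mathbf r})\cdot\bigl(\mathbf F(\mathbf r)-\mathbf F(\hat{\mathbf r})\bigr)+\sum_{k\notin I}r_k\bigl(F_i(\mathbf r)-F_k(\mathbf r)\bigr)\\
&\ge D(\hat{\mathbf r})+z\bigl(c-C\|\mathbf r^*-\hat{\mathbf r}\|\bigr)
\end{aligned}
$$

for constants $c,C>0$. Here we used that $\mathbf F$ is Lipschitz and that pools outside $I$ are strictly worse at $\mathbf r^*$. The coefficient of $z$ is positive near $\mathbf r^*$, which proves the reduction.

*Step 2: $|I|\le2$.* If $|I|=1$, there is nothing left to prove. If $|I|=2$, the two pools have different specifications. Let $\psi$ be the function (7) of their edge, and put $w^*=W(\mathbf r^*)$. By (11), $D=(w^*-w)\psi(w)$ on the edge. By (12) and the derivative conditions, this is positive at all nearby points of the edge with $w\ne w^*$. This step covers all listed duopolies.

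*Step 3: $|I|\ge3$.* Now $\mathbf r^*=\mathbf e_i$, and the pools in $T=I\setminus\{i\}$ share a specification $\omega'\ne\omega_i$. For $\mathbf r$ supported on $I$, put $z=\sum_{k\in T}r_k$. Since $z(\omega_i-\omega')=\omega_i-W$,

$$
D(\mathbf r)=\sum_{k\in T}r_k(F_i-F_k)=\kappa z\omega_ix_i-\kappa W\sum_{k\in T}x_k^2+(\omega_i-W)g.
$$

Let $\tilde{\mathbf r}$ be obtained by merging all the mass of $T$ into one pool of $T$. This preserves $z$, $W$ and $x_i$. It raises both $\sum_{k\in T}x_k^2$ and $S$ by the same amount $\sigma\ge0$, and so lowers $g$ by $\kappa(1-\nu/2)\sigma$. Therefore

$$
D(\mathbf r)-D(\tilde{\mathbf r})=\kappa\sigma\Bigl[\frac\nu2W+\Bigl(1-\frac\nu2\Bigr)\omega_i\Bigr]\ge0.
$$

The edge computation of Step 2 gives $D(\tilde{\mathbf r})>0$ for small $z>0$. This proves (15). ∎

## Appendix C: Proof of Theorem 3

We use the following consequence of the center-stable manifold theorem [10, Thm. III.7]. Suppose a smooth local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of the fixed point lie in an embedded $C^1$ disc of positive codimension.

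The vector field (5) is smooth on a neighborhood of $\Delta$ in its affine hull. Let $J$ be its Jacobian at a rest point, and suppose $J$ has a positive eigenvalue. Apply the statement above to the time-one map. A trajectory converging to the rest point lies in the disc at some integer time. Since the flow maps are diffeomorphisms, the initial states of such trajectories lie in a countable union of null sets.

There are finitely many rest points. It therefore suffices to find a positive eigenvalue at each rest point that we wish to exclude.

**Part (1).** Suppose the active pools of a rest point support a level direction. On the tangent space of its face, which is invariant under $J$, use the inner product $\langle\boldsymbol\eta,\boldsymbol\xi\rangle=\sum_{k:r_k>0}\eta_k\xi_k/r_k$. Let $H$ be the Hessian of $\Phi$. Differentiating (5) gives, for active $k$,

$$
(J\boldsymbol\xi)_k=\frac{R}{NW^\nu}\,r_k\bigl[(H\boldsymbol\xi)_k-\mathbf r\cdot H\boldsymbol\xi\bigr].
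$$

Hence $\langle\boldsymbol\eta,J\boldsymbol\xi\rangle=\frac{R}{NW^\nu}\,\boldsymbol\eta\cdot H\boldsymbol\xi$, and $J$ is self-adjoint on this space. By (10), $\langle\boldsymbol\xi,J\boldsymbol\xi\rangle>0$ for a level direction, so $J$ has a positive eigenvalue.

This excludes all rest points with three or more active pools, and those with two active pools of equal specification. If only $x_i$ and $x_j$ can be nonzero, then $\max(x_i,x_j)\ge1/2$ and $G=(M-2+|x_i-x_j|)/M$.

**Part (2).** On each edge with $\omega_i>\omega_j$, mark the following points:

- the two endpoints, and the point with $x_i=x_j$;
- the points where $B_k=0$ for some $k$;
- the points where $\psi_{ij}(w)-w\psi_{ij}'(w)=0$.

None of these conditions involves $\rho$. Each $B_k$ is a nonzero linear form in $(r_i,r_j)$, and $w^2(\psi_{ij}-w\psi'_{ij})$ is a nonzero quadratic polynomial. So finitely many points are marked. At each of them, $\psi_{ij}(w)=0$ holds for at most one $\rho$. Exclude these values of $\rho$.

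Consider a rest point that is not an ESS and was not excluded in Part (1). The borderline cases of Theorem 2 no longer occur, so one of two things happens.

- Some inactive pool $k$ has $y_k>\mathbf r\cdot\mathbf y$. Since $(J\boldsymbol\xi)_k=(y_k-\mathbf r\cdot\mathbf y)\xi_k$, this difference is a positive eigenvalue.
- The point is a duopoly with $\psi'_{ij}(W)>0$. By (11), the eigenvalue along its edge is positive.

Thus almost every trajectory converges to an ESS. By the choice of $\rho$, no stable duopoly has $x_i=x_j$. ∎

## Appendix D: Proof of Theorem 4

For $\nu=1$,

$$
\psi_{ij}(w)=1-\frac w\rho+K\Bigl(1-\frac{\omega_i\omega_j}{w^2}\Bigr),\qquad K=\frac{\kappa\omega_i\omega_j}{(\omega_i-\omega_j)^2}.
$$

### D.1 Position of the Two Pools

Consider a stable duopoly with $W=w$. Since $\omega_i$ exceeds the larger zero $w$ of $\psi_{ij}$,

$$
0>\psi_{ij}(\omega_i)=1-\frac{\omega_i}\rho+\frac{\kappa\omega_j}{\omega_i-\omega_j}=\frac{A_{ij}}{\omega_i-\omega_j}. \tag{16}
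$$

Hence $\omega_i>\rho$, and $\mathbf e_i$ is not an ESS.

Suppose that $\omega_j\ge\rho$. Put $z=w/\omega_j>1$ and $s=\omega_i\omega_j/w^2$. Then $s>1/z$, because $\omega_i>w$. The equation $\psi_{ij}(w)=0$ gives

$$
K(1-s)=w/\rho-1\ge z-1>0.
$$

Since $1-s<(z-1)/z$, it follows that $K>z$, and so $Ks>1$.

The inequality $\psi_{ij}'(w)<0$ reads $2Ks<w/\rho=1+K(1-s)$. Thus $K(3s-1)<1<Ks$, which gives $s<1/2$ and then $z>2$. Now $q=\omega_i/\omega_j>z>2$, so

$$
K=\frac{\kappa q}{(q-1)^2}<2<z.
$$

This contradicts $K>z$ and proves Part (1).

### D.2 Upper Bound

Let $L$ be the number of pools with specification below $\rho$. Assign each ESS to its active pool of largest specification.

By Part (1), a pool below $\rho$ can be assigned only its own monopoly. Any other pool is assigned at most $L$ duopolies. By (16), if it is assigned a duopoly, then its monopoly is not stable. The number of ESSs is therefore at most

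$$
L+(M-L)\max(L,1).
$$

This equals $M$ if $L=0$, and $L(M+1-L)$ otherwise. Both are at most $\lfloor(M+1)^2/4\rfloor$.

### D.3 Attainment

Choose $a>b>0$ with $(a-b)^2=2\kappa ab$. For this pair of specifications, $K=1/2$ and

$$
\psi(w)=\frac32-\frac w\rho-\frac{ab}{2w^2}.
$$

When $\rho=\sqrt{ab}$, this function has a double zero at $\sqrt{ab}$ and is negative elsewhere on $(0,\infty)$. Fix a slightly larger $\rho$. Then $\psi(b)<0$, $\psi(\sqrt{ab})>0$ and $\psi(a)<0$.

Give $L=\lceil M/2\rceil$ pools the specification $b$, and the other pools the specification $a$. Each monopoly of a $b$-pool satisfies (8) strictly, the two values being $-(a-b)\psi(b)$ and $\kappa b$. Each pair of an $a$-pool and a $b$-pool has a zero of $\psi$ in $(b,a)$ with negative derivative. Condition (9) holds there because $\omega_1=a$ and $\omega_M=b$. This gives

$$
L+L(M-L)=\lfloor(M+1)^2/4\rfloor
$$

ESSs. The zeros are simple and the inequalities are strict. So all these ESSs persist under a small perturbation that makes the specifications distinct. ∎

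## Appendix E: Proof of Theorem 5

Write $g=(\rho-W)/\rho-\kappa h$, where $h=S+\frac\nu2(1-S)\in[S,1]$. By (4),

$$
\begin{aligned}
(\mathbf u-\mathbf r)\cdot\mathbf F&=(\rho-W)g+\kappa\sum_lu_l\omega_lx_l-\kappa WS\\
&\ge\frac{(\rho-W)^2}\rho-\kappa\rho h+\kappa W(h-S)\ \ge\ -\kappa\rho.
\end{aligned}
$$

Since $W\ge\omega_M$,

$$
\frac d{dt}\sum_lu_l\log r_l=\frac R{NW}(\mathbf u-\mathbf r)\cdot\mathbf F\ge-\frac{\kappa R\rho}{N\omega_M}.
$$

Part (1) follows by integrating and using $\sum_lu_l\log r_l(t)\le u_k\log\epsilon$.

For Part (2), $\frac d{dt}\log r_k$ converges to the value of $\frac R{NW}(F_k-F_i)$ at the limit. Its time average has the same limit, which is given by (14). ∎

## Appendix F: Proof of Theorem 6

Put $\kappa=(1-\theta)(1-e^{-\lambda\tau})>0$ and $\delta=\lambda\tau/2$. By (1),

$$
y_i=\frac{R\omega_i}{NW}\Bigl(1-\frac\kappa2-\frac W\rho+\frac\kappa2U_i\Bigr),\qquad U_i(\mathbf x)=x_i+\sum_jx_j\phi(x_i-x_j).
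$$

The function $\phi$ is odd, and on $[-1,1]$ its derivative is positive:

$$
\phi'(z)=\tfrac12\bigl(1+\delta(1+z)\bigr)e^{-\delta(1-z)}+\tfrac12\bigl(1+\delta(1-z)\bigr)e^{-\delta(1+z)}.
$$

For $0\le z\le1$, this formula and (2) give

$$
ze^{-\delta(1-z)}\le\phi(z)\le e^{-\delta(1-z)},\qquad\phi'(z)\le(1+\delta)e^{-\delta(1-z)}. \tag{17}
$$

### F.1 Reduction to a Quadratic Form

Suppose an NSS $\mathbf r$ has at least three active pools. Relabel three of them so that $x_1\ge x_2\ge x_3>0$. The ordering of the specifications is not used below. Choose $\boldsymbol\xi\ne0$ supported on these pools with $\sum\xi_k=\sum\xi_k/\omega_k=0$, and put $\zeta_k=W\xi_k/\omega_k$.

For small $|s|$, the state $\mathbf r+s\boldsymbol\zeta$ lies in $\Delta$, has the same $W$, and has hash rate shares $\mathbf x+s\boldsymbol\xi$. Therefore

$$
\boldsymbol\zeta\cdot\mathbf y(\mathbf r+s\boldsymbol\zeta)=\frac{\kappa R}{2N}\,\boldsymbol\xi\cdot\mathbf U(\mathbf x+s\boldsymbol\xi).
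$$

Neutral stability makes this nonpositive for small $s>0$ and nonnegative for small $s<0$. Hence

$$
\boldsymbol\xi\cdot\mathbf U(\mathbf x)=0\qquad\text{and}\qquad Q:=\frac d{ds}\,\boldsymbol\xi\cdot\mathbf U(\mathbf x+s\boldsymbol\xi)\Big|_{s=0}\le0.
$$

We obtain a contradiction by showing that $Q>0$.

Since $\phi$ is odd, $\sum_{i,j}\xi_i\xi_j\phi(x_i-x_j)=0$. Thus

$$
Q=\|\boldsymbol\xi\|^2+\sum_{i,j}x_j\phi'(x_i-x_j)\,\xi_i(\xi_i-\xi_j).
$$

Terms with $i>3$ vanish, and terms with $j>3$ are nonnegative. For $i<j\le3$, the terms $(i,j)$ and $(j,i)$ add up to

$$
\phi'(x_i-x_j)\bigl[x_j(\xi_i-\xi_j)^2+(x_i-x_j)\,\xi_j(\xi_j-\xi_i)\bigr]. \tag{18}
$$

If $x_1=x_3$, all these are nonnegative, and $Q>0$.

Otherwise put $z=x_1-x_3>0$, $\alpha=U_1-U_2$ and $\beta=U_2-U_3$. Since $\phi$ is increasing, $\alpha\ge x_1-x_2$ and $\beta\ge x_2-x_3$. So $\alpha$ and $\beta$ are nonnegative and not both zero. The vector $(\xi_1,\xi_2,\xi_3)$ is orthogonal to $(1,1,1)$ and to $(U_1,U_2,U_3)$. After rescaling, which preserves the sign of $Q$, it equals $(\beta,-\alpha-\beta,\alpha)$. Then (18) is nonnegative for the pairs $(1,2)$ and $(2,3)$, and

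$$
Q\ge\|\boldsymbol\xi\|^2+z\phi'(z)\,\alpha(\alpha-\beta). \tag{19}
$$

### F.2 The Case $z\le9/10$

By (17), $\phi'(z)\le1+\delta e^{-\delta/10}\le1+10/e<5$. Also $\alpha(\alpha-\beta)\ge-\beta^2/4\ge-\|\boldsymbol\xi\|^2/8$. So (19) gives $Q\ge\frac38\|\boldsymbol\xi\|^2>0$.

### F.3 The Case $z>9/10$

Put $\varepsilon=1-x_1$, $z'=x_1-x_2$ and $E=e^{-\delta(1-z)}$. Then $\varepsilon\le1-z<1/10$ and $1-z'\le2\varepsilon\le2(1-z)$. By (17),

$$
\phi(z)-\phi(z')\le E-(1-2\varepsilon)E^2\le\tfrac14+2\varepsilon.
$$

Since $|\phi|\le1$ on $[-1,1]$,

$$
\begin{aligned}
\beta&=(x_2-x_3)+x_1\bigl(\phi(z)-\phi(z')\bigr)+\sum_{j\ne1}x_j\bigl(\phi(x_2-x_j)-\phi(x_3-x_j)\bigr)\\
&\le\varepsilon+\bigl(\tfrac14+2\varepsilon\bigr)+2\varepsilon<\tfrac34.
\end{aligned}
$$

On the other hand, $\alpha\ge z'\ge1-2\varepsilon>4/5$. So $\alpha>\beta$, and (19) again gives $Q>0$. ∎
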